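# On Public Randomness and Counting Distinct Elements in Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds an element of $[D]$, and an analyzer must privately estimate the number of distinct elements after one round of messages. Chen, Ghazi, Kumar and Manurangsi gave a shuffle protocol with few messages and error $\tilde O(\sqrt n)$ for every $D$, using public coins. We determine how much public randomness this problem needs on large universes. Let $\delta\le 1/(10n)$ be inverse polynomial in $n$.

- In the *private-coin shuffle* setting, for constant $\varepsilon,\gamma>0$, every $(\varepsilon,\delta)$-private protocol with at most $k$ messages per user in the worst case has error at least $(1/2-\gamma)n$ once $\ln D\ge C_{\varepsilon,\gamma}k^2\ln^{12}n$. Always answering $n/2$ has error $n/2$.
- In the *shuffle setting with $\sigma$ possible public seeds*, take constant $\varepsilon\le1$, a sufficiently large polylogarithmic bound on the messages, and $\ln D=(\ln n)^{\omega(1)}$. The optimal error is $\min\{n,\,n\ln D/\sigma\}$ up to $\mathrm{polylog}(n)$ factors, whenever this quantity is at least $n^{1/2+\Omega(1)}$.
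- In the *local* setting, for $\varepsilon\ge20\ln n$ and $\ln D\ge C\varepsilon^2\ln^{10}n$, the optimal error is $\min\{n,\,n\ln D/(\sigma\varepsilon^2)\}$ up to $\mathrm{polylog}(n)$ factors and additive terms.

The lower bounds combine moment matching with a higher-order form of the Babai–Kimmel sampling argument.

## 1 Introduction

Differential privacy (DP) [DMNS06] can be enforced without a trusted curator. In the *local* model [KLNRS11], each user's report must be private by itself. In the *shuffle* model [CSUZZ19, EFM+19], the users' messages are anonymized, and only their multiset must be private.

Protocols in both models often start by choosing a common hash function with public coins. We study whether this step can be avoided, and how many coins it takes. All protocols in this paper are non-interactive.

### 1.1 Counting Distinct Elements

Let $\mathsf{CountDistinct}_{n,D}$ be the problem of estimating the number of distinct values among $n$ inputs from $[D]$. Balcer, Cheu, Joseph and Mao [BCJM21] gave a shuffle protocol with error $O(\sqrt D)$. They also proved an $\Omega(\sqrt{\min(n,D)})$ lower bound for *robust* protocols, which stay private when users drop out.

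Chen, Ghazi, Kumar and Manurangsi [CGKM21] showed that single-message shuffle protocols have error $n/\mathrm{polylog}(n)$ for some $\delta=2^{-\mathrm{polylog}(n)}$. They also gave two multi-message protocols. The first uses private coins, has error $O(\sqrt D)$, and sends $\tilde O(1+D/n)$ messages per user in expectation. The second hashes the universe with public coins, and has error $\tilde O(\sqrt n)$ with at most one expected message per user, for every $D$.

We say that a protocol has $\sigma$ *seeds* if its public randomness is uniform on $[\sigma]$. Thus $r$ public coins give $\sigma=2^r$, and private-coin protocols have $\sigma=1$. In a *$k$-message* protocol, no user ever sends more than $k$ messages. Message length and private randomness are unrestricted. Throughout, $n$ is sufficiently large in terms of the stated constants.

#### 1.1.1 Lower Bounds for Multi-Message Shuffle DP Protocols

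Our first result shows that, without enough public randomness, the trivial error $n/2$ is essentially optimal.

**Theorem 1.1.** *For all constants $\varepsilon,\gamma>0$ there is $C$ such that the following holds. If $\delta\le1/(10n)$ and $\ln D\ge C\sigma k^2\ln^{12}n$, then no $(\varepsilon,\delta)$-DP $k$-message shuffle protocol with $\sigma$ seeds solves $\mathsf{CountDistinct}_{n,D}$ with error $(1/2-\gamma)n$.*

In particular, private-coin protocols with $\mathrm{polylog}(n)$ messages fail on inputs of $\mathrm{polylog}(n)$ bits. No robustness is assumed, and different users may run different randomizers. We know of no earlier $\omega(\sqrt n)$ lower bound for this problem with $k\ge2$.

With more seeds, the bound decays in inverse proportion to their number.

**Theorem 1.2.** *For every constant $\varepsilon$ there are $c,C>0$ such that the following holds. If $\delta\le1/(10n)$ and $\ln D\ge Ck^2\ln^{12}n$, then every $(\varepsilon,\delta)$-DP $k$-message shuffle protocol for $\mathsf{CountDistinct}_{n,D}$ with $\sigma$ seeds has error at least*
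$$c\cdot\min\Big\{n,\ \frac{n\ln D}{\sigma k^2\ln^{12}n}\Big\}-C\ln^3n .$$

#### 1.1.2 A Randomness-Efficient Shuffle DP Protocol

Sampling $\sigma$ hash functions for the protocol of [CGKM21], in the manner of Newman [New91], leads to an error term of order $n\sqrt{\ln D/\sigma}$. We give a different protocol that attains the dependence on $\sigma$ in Theorem 1.2.

**Theorem 1.3.** *Fix $\eta\in(0,1/2)$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/n]$ and $\lambda=\lceil\ln(n/\delta)/\varepsilon\rceil$. For all $\sigma$ and $D$, there is an $(\varepsilon,\delta)$-DP shuffle protocol for $\mathsf{CountDistinct}_{n,D}$ with $\sigma$ seeds, at most $\lambda^{O(1/\eta)}$ messages per user, and error*
$$O\Big(\frac{n\ln n\ln D}{\sigma}\Big)+n^{1/2+\eta}\lambda^{O(1/\eta)} .$$

Solving these bounds for $\sigma$ gives the number of public coins, including the leading constants.

**Corollary 1.4.** *Fix $a\in(0,1/2)$ and $\varepsilon\in(0,1]$. Let $\delta\le 1/(10n)$ be inverse polynomial, $\ln D=(\ln n)^{\omega(1)}$, and $k=\lceil\ln^Cn\rceil$ for a sufficiently large constant $C$. The least number of public coins with which an $(\varepsilon,\delta)$-DP $k$-message shuffle protocol achieves error $n^{1-a}$ is*
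$$\log_2\ln D+a\log_2n\pm O(\log\log n).$$
*For error $n/4$, it is $\log_2\ln D\pm O(\log\log n)$.*

#### 1.1.3 Tight Bounds for Low-Privacy Local DP Protocols

For $D=n$, [CGKM21] showed that the local error falls from $n/\mathrm{polylog}(n)$ to $O(\sqrt n)$ near $\varepsilon=\ln n$. On large universes, we show that the private-coin threshold for non-trivial accuracy is instead $\varepsilon=\sqrt{\ln D}$, up to $\mathrm{polylog}(n)$ factors.

**Theorem 1.5.** *There are absolute constants $c,C>0$ such that the following holds for local protocols for $\mathsf{CountDistinct}_{n,D}$ with $\sigma$ seeds.*

1. *If $\varepsilon\ge1$, $\delta\le1/(10n)$ and $\ln D\ge C\varepsilon^2\ln^{10}n$, every $(\varepsilon,\delta)$-DP protocol has error at least $c\min\{n,\ n\ln D/(\sigma\varepsilon^2\ln^{10}n)\}-C\ln^3n$.*
2. *If $\varepsilon\ge20\ln n$, some $(\varepsilon,0)$-DP protocol has error $O(1+n\ln n\ln D/(\sigma\varepsilon^2))$.*

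### 1.2 Dominated Protocols and Simultaneous Messages

We prove all the lower bounds for *dominated* protocols, a class introduced in [CGKM21]. This class also contains every simultaneous-message protocol with short messages, private or not. Theorem 4.1 therefore shows that private-coin players need messages of $\Omega(\sqrt{\ln D}/\ln^5n)$ bits to count distinct elements with error $n/4$.

For two players, the private-coin cost of equality is $\Theta(\sqrt{\log D})$ [Amb96, NS96, BK97]. Fischer, Oshman and Zwick [FOZ16] extended the square-root relation between private-coin and deterministic cost to many players. Their bound concerns total communication, and here it gives only a constant per player when $\log D\le n$. Under local privacy, the role of shared randomness has been studied for heavy hitters [AS19] and for identity testing [ACH+20].

### 1.3 Discussions and Open Questions

- **Polynomial universes.** Our lower bounds require $D$ to be at least quasi-polynomial, with exponents that we have not optimized. Can private-coin shuffle protocols with $\mathrm{polylog}(n)$ messages reach error $\tilde O(\sqrt n)$ for every $D=\mathrm{poly}(n)$?
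- **Expected number of messages.** We bound messages in the worst case, whereas Theorem 1.6 of [CGKM21] bounds their expectation. We do not rule out private-coin protocols in which rare users send very many messages.
- **Dependence on $k$.** For private coins we prove $k\ge\sqrt{\ln D}/\mathrm{polylog}(n)$, and Remark 5.5 gives an upper bound polynomial in $\ln D$ in a wide range. The right exponent is open.

### 1.4 Organization

Section 2 outlines the proofs, and Section 3 gives definitions. Section 4 proves the lower bounds. Sections 5 and 6 give the shuffle and local protocols.

## 2 Overview of Techniques

### 2.1 Lower Bounds via Higher-Order Cancellation

**Confusable inputs.** Babai and Kimmel [BK97] summarize a randomizer's output distribution $R(x)$ by a short list of samples. On a large universe, many inputs share a summary. We draw a random summary and then draw inputs $x,y$ from the posterior distribution. They are almost always different, but a referee struggles to tell $(x,x)$ from $(x,y)$.

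**Cancellation.** This is not enough for counting. The referee may keep an advantage of $1/\mathrm{polylog}(n)$ per pair, and it sees many pairs. Our main lemma shows that the average of $(R(x)-R(y))^{\otimes j}$ is *exponentially* small in $j$. This remains true alongside other messages that depend arbitrarily on $x$ and $y$, provided they are dominated.

**Moment matching.** Moving input frequency from $y$ to $x$ therefore changes the law of the transcript by a polynomial of degree $O(\log n)$ in the amount moved, up to error $1/\mathrm{poly}(n)$. As in [WY19, CGKM21], we then use two frequency distributions with equal low moments. In [CGKM21], the high-order terms are suppressed by other users' messages, which requires $e^\varepsilon<n$. Here they cancel because of how $x$ and $y$ are chosen. This lets the argument handle multi-message protocols.

### 2.2 Upper Bounds via Counting inside Buckets

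Counting occupied hash buckets is sensitive to fluctuations in the number of collisions. We instead estimate the number of elements *inside* each bucket, with almost no bias up to a capacity $K$. Then only rare overflows and fingerprint collisions matter, and their effect decays as $1/\sigma$.

Within a bucket, each user adds a random multiple of a codeword over $\mathbb F_q$. If $m$ elements are present, the coefficients all vanish with probability $q^{-m}$, whatever the multiplicities. The analyzer estimates this probability from very noisy coordinates, and recovers $m$ by interpolating over several primes $q$. This extends the mod-2 constructions of [BCJM21, CGKM21].

## 3 Preliminaries

### 3.1 Notation and Models

Message spaces are countable. For a signed measure $\mu$, write $\langle F,\mu\rangle=\sum_zF(z)\mu(z)$, so that $\|\mu\|_1=\sup_{|F|\le1}\langle F,\mu\rangle$. For a real random variable, $\|\cdot\|_p$ is its $L_p$ norm. We write $[a]_+=\max(a,0)$.

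A protocol draws a uniform seed $s\in[\sigma]$, and user $i$ independently sends a sample from $R_{s,i}(x_i)$. The analyzer sees $s$. In the local model it also sees each report. In the shuffle model each report is a multiset of messages, and it sees only their union.

The protocol is *$(\varepsilon,\delta)$-DP* if the analyzer's views $V,V'$ on datasets differing in one input satisfy $\Pr[V\in E]\le e^\varepsilon\Pr[V'\in E]+\delta$ for all events $E$. It has *error $\alpha$* if, on every dataset, its output is within $\alpha$ of the answer with probability at least $0.9$.

Our protocols use the same randomizer for all users and are private for every fixed seed. Their hash families and codes come from the probabilistic method.

### 3.2 Dominated Protocols

A protocol is *$\tau$-dominated* if for all $s,i$ there is a distribution $Q_{s,i}$ with $R_{s,i}(x)\le e^\tau Q_{s,i}$ pointwise for every $x$. Its analyzer may see who sent each report.

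The next lemma is essentially Lemma 1.8 of [CGKM21]. We include a proof that covers user-dependent randomizers.

**Lemma 3.1.** *For every $(\varepsilon,\delta)$-DP protocol, there is a $\tau$-dominated protocol with the same seeds whose output on each dataset is within total variation distance $n\delta$ of the original. Here $\tau=\varepsilon+1$ in the local model, and $\tau=\varepsilon+k\ln(en)+1$ in the $k$-message shuffle model.*

*Proof.* In the local case, let $Q_{s,i}=R_{s,i}(1)$. In the shuffle case, pad each report to exactly $k$ messages with a dummy symbol; this reveals nothing new. Let $Q_{s,i}$ be the law of $k$ messages chosen without replacement from the transcript of the dataset $(1,\dots,1)$ under seed $s$.

Fix $i$ and $x$. Let $E_s$ be the set of reports where $R_{s,i}(x)>e^{\tau-1}Q_{s,i}$, and put
$$d_s=R_{s,i}(x)(E_s)-e^{\tau-1}Q_{s,i}(E_s).$$
We claim that $\mathbb E_sd_s\le\delta$. In the local case this is the definition of privacy. In the shuffle case, consider the event that some $k$ messages of the transcript form a member of $E_s$. On $(1,\dots,1)$, its probability given $s$ is at most $\binom{nk}{k}Q_{s,i}(E_s)\le(en)^kQ_{s,i}(E_s)$. After user $i$ switches to $x$, it is at least $R_{s,i}(x)(E_s)$. Privacy gives the claim.

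Replace $R_{s,i}(x)$ by $\min\{R_{s,i}(x),e^{\tau-1}Q_{s,i}\}+d_sQ_{s,i}$. This distribution is at most $e^\tau Q_{s,i}$ and is within distance $d_s$ of the original. Summing over users finishes the proof. ∎

## 4 Lower Bounds for Dominated Protocols

**Theorem 4.1.** *For every integer constant $B\ge100$ there is $C$ such that the following holds. Let $\tau\ge1$, $\kappa=C\tau^2\ln^{10}n$, $\ln D\ge\kappa$, and $J=\lceil\sigma/\lfloor\ln D/\kappa\rfloor\rceil$. If*
$$0\le\alpha<\Big(\frac12-\frac{45}B\Big)\Big(\frac nJ-C\ln^3n\Big),$$
*then no $\tau$-dominated protocol with $\sigma$ seeds estimates $\mathsf{CountDistinct}_{n,D}$ within $\alpha$ with probability $0.8$ on every dataset.*

By Lemma 3.1, this implies all our lower bounds. For Theorem 1.1, we have $\tau=O(k\ln n)$ and $J=1$, and we take $B>45/\gamma$. For Theorems 1.2 and 1.5(1), take $B=100$ and use $J\le3\max\{1,\sigma\kappa/\ln D\}$.

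### 4.1 Technical Lemmas

The first lemma is a variant of the moment-matching construction in [WY19]. Its nodes follow Špalek's dual polynomial for OR [Špa08].

**Lemma 4.2.** *Let $L\ge1$ be an integer and $\Lambda=2B^2L^2$. There are random variables $U_0,U_1\in[0,\Lambda]$ with mean $1/B$ and equal moments of orders $1,\dots,L$, such that $\Pr[U_0=1/B]\ge1-4/B$ and $U_1\in\{0\}\cup[B,\Lambda]$.*

*Proof.* Let $v_0=1$ and $v_i=Bi^2$ for $i\in[L]$. Every polynomial $P$ of degree at most $L$ satisfies $P(0)=\sum_{i=0}^La_iP(v_i)$, where $a_i=\prod_{l\ne i}v_l/(v_l-v_i)$. We have $a_0>0$, and for $i\ge1$,
$$|a_i|=\frac1{Bi^2-1}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{Bi^2-1}.$$
So the negative coefficients have total magnitude at most $4/B$.

Form one measure with mass $1$ at $0$ and mass $|a_i|$ at each $v_i$ with $a_i<0$. Form another with mass $a_i$ at each $v_i$ with $a_i>0$. Their moments of orders $0,\dots,L$ agree. Normalize them and apply the map $v\mapsto1/B+Bv$ to obtain distributions $\pi_0,\pi_1$ on $[1/B,\Lambda]$. Then $\pi_0(1/B)\ge1-4/B$, and $\pi_1$ is supported on $[B,\Lambda]$.

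Set $\Pr[U_b=u]=\pi_b(u)/(Bu)$ for $u>0$, and put the remaining mass at $0$. This is valid because $Bu\ge1$. Finally, $\mathbb EU_b^j=\frac1B\sum_u\pi_b(u)u^{j-1}$ for $j\ge1$. ∎

**Pools of inputs.** Fix $M\ge2$ users, a set $\mathcal X\subseteq[D]$, a set $G$ of seeds, and an integer $t$. Draw $x^*$ uniformly from $\mathcal X$. Let $W$ consist of $t$ independent samples from $R_{s,i}(x^*)$ for each $s\in G$ and $i\in[M]$.

A *pool* is a sequence $x_0,\dots,x_r$ drawn independently from the conditional law of $x^*$ given $W$. Each pair $(x_a,W)$ has the same law as $(x^*,W)$.

**Lemma 4.3.** *For $a\ne a'$, we have $\Pr[x_a=x_{a'}]\le e^{|G|Mt\tau}/|\mathcal X|$.*

*Proof.* The probability equals $\sum_{w,x}\Pr[x,w]\Pr[x\mid w]\le\sum_w\max_x\Pr[x,w]$. Domination gives $\Pr[x,w]\le e^{|G|Mt\tau}Q(w)/|\mathcal X|$, where $Q$ is a product of the distributions $Q_{s,i}$. ∎

The following is our main lemma. We prove it in Section 4.4.

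**Lemma 4.4 (Higher-order cancellation).** *Let $t\ge1024M\tau$. Fix $s\in G$, and write $R_i=R_{s,i}$ and $Q_i=Q_{s,i}$. Let $x=x_a$ and $y=x_{a'}$ for fixed indices $a,a'$, and let $S\subseteq[M]$. For $i\notin S$, let $\mu_i\le e^\tau Q_i$ be a distribution that may depend arbitrarily on the pool. Then*
$$\Big\|\,\mathbb E\Big[\bigotimes_{i\in S}\big(R_i(x)-R_i(y)\big)\otimes\bigotimes_{i\notin S}\mu_i\Big]\Big\|_1\le e\Big(\frac{1024M\tau}t\Big)^{|S|/4}.$$

### 4.2 Construction of the Hard Dataset Distributions

Set
$$L=\lceil\ln n\rceil,\quad\Lambda=2B^2L^2,\quad M=96B^2\Lambda L,\quad r=(B-1)M,\quad t=\big\lceil1024M\tau(e^5\Lambda/L)^4\big\rceil .$$
Choose $C$ so that $M\le C\ln^3n$ and $Mt\tau\le\kappa/2$.

Partition the seeds into sets $G_1,\dots,G_J$, each of size at most $\lfloor\ln D/\kappa\rfloor$. Form $J$ disjoint *parts* of $n'=M\lfloor n/(JM)\rfloor\ge n/J-M$ users each. Split each part into *blocks* of $M$ users. Give the blocks disjoint sets $\mathcal X$ of size $\lfloor D/n\rfloor$. Leftover users hold one fixed element outside these sets.

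Each part $j$ receives an independent uniform bit $b_j$. Given these bits, the blocks are independent. A block in part $j$, with $b_j=b$, is generated as follows.

1. Draw a pool $x_0,\dots,x_r$ using the seeds $G_j$.
2. Independently draw i.i.d. weights $u_1,\dots,u_r$ distributed as $U_b$.
3. Each user independently picks the index $a\in[r]$ with probability $u_a/M$, and picks $0$ with the remaining probability. If $\sum_au_a>M$, all users pick $0$ instead. A user who picks $a$ holds $x_a$.

By Lemma 4.3, for $a\ne a'$,
$$\Pr[x_a=x_{a'}]\le\sqrt D/\lfloor D/n\rfloor\le n^{-3}.\tag{1}$$
A sum of at most $r$ independent weights, each distributed as $U_0$ or $U_1$, has mean at most $(1-1/B)M$. The Chernoff bound with relative deviation $1/(2B)$ gives
$$\Pr\Big[\sum_au_a>M-\Lambda\Big]\le e^{-M/(24B^2\Lambda)}\le n^{-4}.\tag{2}$$

### 4.3 The Lower Bound

**Lemma 4.5.** *Consider a block in part $j$.*

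1. *For each $s\in G_j$, the laws of the block's reports under $b_j=0$ and $b_j=1$ are within total variation distance $2rn^{-4}$.*
2. *The block's expected number of distinct elements is at least $(1-7/B)M$ if $b_j=0$, and at most $2M/B$ if $b_j=1$.*

*Proof of Item (1).* Change the weights from $U_0$ to $U_1$ one at a time. To change $u_a$, condition on the other weights. By (2), except with probability $n^{-4}$, their sum is at most $M-\Lambda$.

In that case, given the pool and $u_a=u$, the reports are independent, and that of user $i$ has law
$$\mu_i+\frac uM\big(R_i(x_a)-R_i(x_0)\big).$$
Here $\mu_i$ is the law when $u=0$. It is a mixture of distributions $R_i(\cdot)$, so $\mu_i\le e^\tau Q_i$.

Expand the product over $i$ and average over the pool. The joint law becomes $\sum_{S\subseteq[M]}(u/M)^{|S|}\Theta_S$, where $\Theta_S$ does not depend on $u$. Lemma 4.4 gives $\|\Theta_S\|_1\le e\,(L/(e^5\Lambda))^{|S|}$.

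The terms with $|S|\le L$ have equal averages under $U_0$ and $U_1$. Hence the two laws differ in $\ell_1$ by at most
$$e\sum_{m>L}\binom Mm\Big(\frac\Lambda M\Big)^m\Big(\frac L{e^5\Lambda}\Big)^m\le e\sum_{m>L}e^{-4m}\le n^{-4}.$$
Summing over the $r$ steps proves the item.

*Proof of Item (2).* Suppose $b_j=0$. By Lemma 4.2 and (2), a given user picks an index of weight $1/B$ with probability at least $1-5/B-n^{-4}$. Given such a pick, some other user picks the same index with probability at most $1/B$. The picks are independent of the pool. So by (1), some user with a different index holds the same element with probability at most $Mn^{-3}$. The user's element is therefore unique with probability at least $1-7/B$.

If $b_j=1$, then $\Pr[u_a>0]\le1/B^2$. The expected number of distinct elements is at most $1+r/B^2\le2M/B$. ∎

*Proof of Theorem 4.1.* Fix a seed $s$, and let $G_j$ contain it. Reveal to the analyzer all inputs outside part $j$. They are independent of that part and share no elements with it. An estimate of the total within $\alpha$ thus yields an estimate for part $j$ within $\alpha$.

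Apply Lemma 4.5(2) and Markov's inequality. With probability at least $0.9$, part $j$ has at least $(1-70/B)n'$ distinct elements if $b_j=0$, and at most $20n'/B$ if $b_j=1$. These thresholds are more than $2\alpha$ apart, so in this event an accurate estimate determines $b_j$.

By Lemma 4.5(1), the analyzer's views under the two values of $b_j$ are within distance $(n/M)\cdot2rn^{-4}=o(1)$. The estimate is therefore accurate with probability at most $1/2+0.1+o(1)<0.8$. This holds for every seed, and the dataset distribution does not depend on the seed. Averaging gives a dataset on which the protocol fails. ∎

### 4.4 Proof of the Cancellation Lemma

**Claim 4.6.** *Let $(P_i)_{i\in I}$ be finitely many distributions. Let $\hat P_i$ be the empirical distribution of $t$ samples from $P_i$, with all samples independent. For $|F|\le1$ and $p\ge2$,*
$$\Big\|\Big\langle F,\bigotimes_{i\in I}(\hat P_i-P_i)\Big\rangle\Big\|_p\le\rho^{|I|},\qquad\text{where }\rho=4\sqrt{p/t}.$$

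*Proof.* We use induction on $|I|$, the empty case being trivial. Expand one factor over its $t$ samples, to write the variable as $\frac1t\sum_lY_l$. Given the samples in the other coordinates, the $Y_l$ are independent and centered. Symmetrization, Khintchine's inequality and the triangle inequality in $L_{p/2}$ give
$$\Big\|\sum_lY_l\Big\|_p\le2\sqrt p\,\Big\|\Big(\sum_lY_l^2\Big)^{1/2}\Big\|_p\le2\sqrt p\,\Big(\sum_l\|Y_l\|_p^2\Big)^{1/2}.$$
Given the $l$th sample of the expanded factor, $Y_l$ has the form in the claim, with one coordinate fewer and a function bounded by $2$. Hence $\|Y_l\|_p\le2\rho^{|I|-1}$, which completes the induction. ∎

*Proof of Lemma 4.4.* Fix $F$ with $|F|\le1$, and take $p=M\tau$, so that $\rho\le1$. Let $\hat R_i$ be the empirical distribution of the samples in $W$ belonging to $(s,i)$. For $i\in S$, write
$$R_i(x)-R_i(y)=\big(\hat R_i-R_i(y)\big)-\big(\hat R_i-R_i(x)\big),$$
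and expand the product into $2^{|S|}$ terms.

In each term, one of the two kinds of bracket occupies a set $I$ of at least $|S|/2$ coordinates. Suppose it is the bracket containing $x$. The other case is identical, since $(y,W)$ has the same law as $(x,W)$. Keep these brackets and expand the others. Altogether we obtain at most $2^{3|S|/2}$ terms of the form
$$\pm\bigotimes_{i\in I}\big(\hat R_i-R_i(x)\big)\otimes\bigotimes_{i\in I'}\hat R_i\otimes\bigotimes_{i\in I''}\nu_i .$$
Here $I,I',I''$ partition $[M]$, and each $\nu_i\le e^\tau Q_i$ is a random distribution.

For a tuple $z$ of reports indexed by $I''$, define
$$\Phi(z)=\Big\langle F(\cdot,z),\ \bigotimes_{i\in I}\big(\hat R_i-R_i(x)\big)\otimes\bigotimes_{i\in I'}\hat R_i\Big\rangle .$$
Given $x$ and the samples indexed by $I'$, the samples indexed by $I$ are independent with laws $R_i(x)$. Claim 4.6 therefore gives $\mathbb E|\Phi(z)|^p\le\rho^{p|I|}$ for every fixed $z$.

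The distribution $\nu=\bigotimes_{I''}\nu_i$ may be correlated with $\Phi$. However, it is always at most $e^pQ$, where $Q=\bigotimes_{I''}Q_i$ is fixed. Two applications of Jensen's inequality give
$$\mathbb E|\langle\Phi,\nu\rangle|\le\mathbb E\big[\langle|\Phi|^p,\nu\rangle^{1/p}\big]\le e\,\big(\mathbb E\langle|\Phi|^p,Q\rangle\big)^{1/p}\le e\rho^{|S|/2}.$$
The sum over all terms is at most $e(8\rho)^{|S|/2}=e(1024M\tau/t)^{|S|/4}$. Taking the supremum over $F$ proves the lemma. ∎

## 5 A Shuffle Protocol with Few Seeds

In this section we prove Theorem 1.3. Let
$$A=\lceil14/\eta\rceil,\qquad\Gamma=\lambda^A,\qquad K=\lceil\ln n/\ln\Gamma\rceil .$$
Then $\Gamma^K\ge n$, $\lambda^K\le\lambda n^{1/A}$ and $K+1\le\lambda$. Let $\mathcal P$ be the set of the first $K+1$ primes, each of which is at most $(K+1)^2\le\lambda^2$. Write $\omega_q=e^{2\pi\mathrm i/q}$.

### 5.1 Preliminaries

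A seed specifies a bucket map $h_s\colon[D]\to[n\Gamma]$ and a fingerprint map $f_s\colon[D]\to[n^2]$. For the set $S$ of values in a dataset, define
$$\mathrm{loss}_s(S)=|S|-|f_s(S)|+\sum_b\big[\,|S\cap h_s^{-1}(b)|-K\,\big]_+ .$$

**Lemma 5.1.** *The maps can be chosen so that every dataset satisfies $\sum_s\mathrm{loss}_s(S)\le8\sigma+n\log_2D$.*

*Proof.* Choose all maps independently and uniformly. Each successive fingerprint repeats an earlier one with conditional probability at most $1/n$. Hence $\mathbb E\,2^{|S|-|f_s(S)|}\le(1+1/n)^n\le e$.

The load $m_b$ of a bucket satisfies $\Pr[m_b=m]\le\Gamma^{-m}$, so
$$\mathbb E\,2^{[m_b-K]_+}\le1+\sum_{j\ge1}2^j\Gamma^{-K-j}\le1+\frac4{n\Gamma}.$$
The loads are negatively associated [DR98], so the expectation of the product of these increasing functions is at most $e^4$. Thus $\mathbb E\,2^{\sum_s\mathrm{loss}_s(S)}\le e^{5\sigma}<2^{8\sigma}$. Apply Markov's inequality and a union bound over the $D^n$ datasets. ∎

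For $u\in\mathbb F_q^\ell$, let $\mathrm{bias}(u)=\frac1\ell\sum_i\omega_q^{u_i}$. The next lemma uses a small-bias code in the sense of [NN93].

**Lemma 5.2.** *For some $\ell=O(\Gamma^2\lambda^2)$ and each $q\in\mathcal P$, there is a map $v_q\colon[n^2]\to\mathbb F_q^\ell$ with the following property. For $T\subseteq[n^2]$ and independent uniform $\xi_y\in\mathbb F_q$, let*
$$\phi_q(T)=\mathbb E\Big[\mathrm{bias}\Big(\sum_{y\in T}\xi_yv_q(y)\Big)^K\Big].$$
*Then $|\phi_q(T)-q^{-|T|}|\le2/n$ for every $T$, and $\phi_q(\emptyset)=1$.*

*Proof.* Put $K'=\lceil\log_2n\rceil$, and choose $v_q$ uniformly. A fixed nontrivial combination of the vectors $v_q(y)$ is uniform. By Hoeffding's inequality, its bias exceeds $1/\Gamma$ in modulus with probability at most $4e^{-\ell/(4\Gamma^2)}$. There are at most $(n^2q)^{K'}=e^{O(\lambda^2)}$ combinations of at most $K'$ vectors. We can therefore fix $v_q$ so that all the nontrivial ones have bias at most $1/\Gamma$ in modulus.

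If $|T|\le K'$, the coefficients all vanish with probability $q^{-|T|}$, and then the bias is $1$. The remaining outcomes contribute at most $\Gamma^{-K}\le1/n$ in modulus.

For general $T$, expanding the power gives
$$\phi_q(T)=\Pr_{i_1,\dots,i_K\in[\ell]}\Big[\sum_jv_q(y)_{i_j}=0\text{ for all }y\in T\Big].$$
This can only decrease as $T$ grows. So for $|T|>K'$, both $\phi_q(T)$ and $q^{-|T|}$ lie in $[0,2/n]$. ∎

**Lemma 5.3.** *There are reals $(c_q)_{q\in\mathcal P}$ with $H:=\sum_q|c_q|\le\lambda^{4K+2}$ such that, for every integer $m\ge0$,*
$$\Big|\sum_qc_qq^{-m}-m\Big|\le(K+1)[m-K]_+ .$$

*Proof.* Let $z_0,\dots,z_K$ be the points $1/q$. Let $c_q$ be the derivative at $1$ of the Lagrange basis polynomial for $1/q$. The points are at least $\lambda^{-4}$ apart, so $|c_q|\le K\lambda^{4K}$. The sum $\sum_qc_qq^{-m}$ is the derivative at $1$ of the interpolant of $z^m$. It equals $m$ when $m\le K$.

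For $m>K$, set $z_j=0$ for $j>K$, and let $N_j(z)=\prod_{i<j}(z-z_i)$. The identity $zN_j=N_{j+1}+z_jN_j$ shows by induction that $z^m=\sum_{j\le m}d_jN_j$ with all $d_j\ge0$. The interpolant consists of the terms with $j\le K$. Since every $N_j'(1)\ge0$, its derivative at $1$ lies in $[0,m]$. Finally, $m\le(K+1)(m-K)$. ∎

### 5.2 The Protocol

Set
$$d=2\lambda^2\ell,\qquad\varepsilon_0=\frac1{8\lambda^3\sqrt\ell},\qquad\beta=\frac{\varepsilon_0}{4\lambda^2},\qquad\delta_0=\frac\delta{32d}.$$
Choose an integer $\Delta=O(\ln(1/\beta)+\ln(1/\delta_0))$ with $\Pr[\mathsf{Poi}(\ln(1/\beta))>\Delta]\le\delta_0$. Let $\nu=C_0\Delta^2\ln(1/\delta_0)/\varepsilon_0^2$ for a large absolute constant $C_0$.

A message is a label $(b,q,j,i)\in[n\Gamma]\times\mathcal P\times[K]\times[\ell]$.

> **Randomizer**, on input $x$ and seed $s$.
>
> 1. For each $q\in\mathcal P$, draw one uniform $\xi\in\mathbb F_q$. For all $j,i$, send $(\xi\,v_q(f_s(x))_i\bmod q)$ copies of $(h_s(x),q,j,i)$.
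> 2. Independently for every label $(b,q,j,i)$, send $X+qY$ further copies. Here $Y\sim\mathsf{Poi}(\nu/n)$, and $X$ is a sum of $\mathsf{Poi}(\ln(1/\beta)/n)$ independent uniform elements of $\{0,\dots,q-1\}$.

> **Analyzer.** Let $\mathrm{cnt}(\cdot)$ count the copies of a label. Output $\mathrm{Re}\sum_{b,q}c_qZ_{b,q}$, where
> $$Z_{b,q}=\prod_{j=1}^K\Big(\frac1{\beta\ell}\sum_{i=1}^\ell\omega_q^{\mathrm{cnt}(b,q,j,i)}\Big).$$

Summed over users, the noise on a label is $N=\bar X+q\bar Y$. Here $\bar Y\sim\mathsf{Poi}(\nu)$, and $\bar X$ has $\mathsf{Poi}(\ln(1/\beta))$ uniform summands. Thus $N\bmod q$ is a mixture of the point $0$, with weight $\beta$, and the uniform distribution. In particular, $\mathbb E\,\omega_q^N=\beta$.

The term $q\bar Y$ hides the quotient of a count by $q$, following the approach of [GKMP20, CGKM21]. We defer the proof of the next lemma until after the theorem.

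**Lemma 5.4.** *For all $a,a'\in\{0,\dots,q-1\}$ and all events $E$,*
$$\Pr[a+N\in E]\le e^{\varepsilon_0}\Pr[a'+N\in E]+8\delta_0 .$$

*Proof of Theorem 1.3.* We analyze the protocol as written, and cap the number of messages at the end.

**Accuracy Analysis.** Fix the dataset and the seed. Let $T_b$ be the set of fingerprints in bucket $b$. The coefficients of the users who share a bucket and a fingerprint add up to a uniform element of $\mathbb F_q$. So for each $j$, Step 1 contributes the same vector $u=\sum_{y\in T_b}\xi_yv_q(y)$ modulo $q$, with independent uniform $\xi_y$.

Given $u$, the $K$ factors of $Z_{b,q}$ are independent. Each has mean $\mathrm{bias}(u)$ and second absolute moment at most $1+1/(\beta^2\ell)=1+1024\lambda^{10}\le\lambda^{20}$. Hence
$$\mathbb EZ_{b,q}=\phi_q(T_b),\qquad\mathbb E|Z_{b,q}|^2\le\lambda^{20K}.$$
Different buckets are independent. The standard deviation of the output is therefore at most
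$$\sqrt{n\Gamma}\,H\lambda^{10K}\le n^{1/2+14/A}\lambda^{A/2+16}.$$

At most $n$ buckets are nonempty, and $|f_s(S)|\le\sum_b|T_b|\le|S|$. By Lemmas 5.2 and 5.3, the mean of the output is within $2H+(K+1)\,\mathrm{loss}_s(S)$ of $|S|$. By Lemma 5.1, $\mathrm{loss}_s(S)=O(1+n\ln D/\sigma)$ for at least $99\%$ of the seeds. Since $K=O(\ln n)$, Chebyshev's inequality gives the stated error with probability $0.98$.

**Privacy Analysis.** Fix the seed and all the coefficients $\xi$. Changing one input affects at most $2(K+1)K\ell\le d$ labels. Their noises are independent, and Lemma 5.4 applies to each.

By advanced composition [DR14, Theorem 3.20], $d$ mechanisms that are each $(\varepsilon_0,8\delta_0)$-DP are together
$$\Big(\varepsilon_0\sqrt{2d\ln(4/\delta)}+d\varepsilon_0(e^{\varepsilon_0}-1),\ \ 8d\delta_0+\delta/4\Big)\text{-DP}.$$
The first parameter is at most $1/\lambda\le\varepsilon$, and the second is $\delta/2$.

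**Efficiency Analysis.** Step 1 sends at most $\lambda^4\ell$ messages. In Step 2, a user's Poisson variables sum to a Poisson variable of mean $\Gamma(K+1)K\ell\,(\nu+\ln(1/\beta))=\lambda^{O(A)}$. Each unit of this sum produces at most $\lambda^2$ messages.

So for some $k=\lambda^{O(A)}$, the probability that any user exceeds $k$ messages is at most $\delta/8$. Let such a user send nothing. This adds at most $(1+e)\delta/8<\delta/2$ to the second privacy parameter, and leaves a success probability of at least $0.97$. ∎

*Proof of Lemma 5.4.* Except with probability $\delta_0$, we have $|\bar Y-\nu|=O(\sqrt{\nu\ln(1/\delta_0)})$. In this range, a shift by at most $\Delta$ changes the Poisson mass by a factor
$$\exp\Big(O\big(\Delta\sqrt{\ln(1/\delta_0)/\nu}+\Delta^2/\nu\big)\Big)\le e^{\varepsilon_0/4}.$$
Thus, for integers $0\le z\le\Delta$, the laws of $\bar Y$ and $z+\bar Y$ satisfy the $(\varepsilon_0/4,\delta_0)$-DP inequality in both directions.

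Write $a+\bar X=w+qz$ with $0\le w<q$. The quotient $z$ is at most the number of summands of $\bar X$, so $z\le\Delta$ except with probability $\delta_0$. Let $\pi_a$ be the law of $w$, and put $P_a=\sum_w\pi_a(w)\Pr[w+q\bar Y\in E]$. Conditioning on $\bar X$ gives
$$\Pr[a+N\in E]\le e^{\varepsilon_0/4}P_a+2\delta_0,\qquad P_{a'}\le e^{\varepsilon_0/4}\Pr[a'+N\in E]+2\delta_0 .$$
Moreover, $\pi_a/\pi_{a'}\le1+\beta q/(1-\beta)\le e^{\varepsilon_0/2}$, so $P_a\le e^{\varepsilon_0/2}P_{a'}$. Combining the three inequalities proves the lemma. ∎

**Remark 5.5.** Public coins can be traded for messages. Take $\sigma=\lceil\ln^2n\ln D\rceil$, run the protocol for every seed with parameters $(\varepsilon/\sigma,\delta/\sigma)$, and output the median. By Markov's inequality, the median fails with probability at most $0.06$.

For constant $\varepsilon\le1$, inverse polynomial $\delta\le1/(10n)$, and $\ln D\le n^c$ with $c$ a small constant, this gives error $o(n)$ with $\mathrm{poly}(\ln D,\ln n)$ messages. If also $\ln D=(\ln n)^{\omega(1)}$, Theorem 1.1 then shows that the private-coin message complexity of error $n/4$ is $(\ln D)^{\Theta(1)}$.

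## 6 A Local Protocol with Few Seeds

We combine hashing with the row-and-column approach to private-coin equality testing [Amb96, BK97].

*Proof of Theorem 1.5(2).* Choose a prime $p\in[n^3,2n^3]$. Let $a=\lfloor\varepsilon/(4\ln p)\rfloor\ge1$ and $\theta=p^{a^2}/n^2$. Then $\ln\theta\ge\frac13a^2\ln p=\Omega(\varepsilon^2/\ln n)$.

**Hashing.** For a uniform map $g_s\colon[D]\to\mathbb F_p^{a\times a}$ and a set $S$ of at most $n$ values,
$$\mathbb E\,\theta^{|S|-|g_s(S)|}\le(1+\theta n/p^{a^2})^n\le e .$$
As in Lemma 5.1, we can fix $g_1,\dots,g_\sigma$ so that every dataset satisfies
$$\sum_s\big(|S|-|g_s(S)|\big)\le\frac{2\sigma+n\ln D}{\ln\theta}.$$
Hence $|g_s(S)|$ is within the required error of $|S|$ for at least $99\%$ of the seeds.

**The Protocol.** User $i$ computes $X_i=g_s(x_i)$, draws a uniform $u_i\in\mathbb F_p^a$, and reports $(u_i,\,X_iu_i,\,u_i^\top X_i)$. With probability $1/(100n)$, it first replaces the last two entries by uniform vectors.

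The analyzer declares users $i$ and $j$ equal if $(u_i^\top X_i)u_j=u_i^\top(X_ju_j)$. It outputs the number of users not declared equal to any earlier user.

**Analysis of the Protocol.** The likelihood ratio of any report under two inputs is at most $1+100np^{2a}\le e^\varepsilon$.

With probability at least $0.99$, no report is replaced. If $X_i\ne X_j$, then $u_i^\top(X_i-X_j)u_j=0$ with probability at most $2/p$. By a union bound over pairs, the output equals $|g_s(S)|$ with probability at least $0.99-2/n$. ∎
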